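# Prescribed Minima of the Weakly Regularized Lions Functional for a Nonlinear Schrödinger Equation with a Smooth Special Gradient Term

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of $J_\alpha(v)=\|\psi_1-\psi_2\|^2_{L_2(\Omega)}+\alpha\|v-\omega\|_H^2$. Here $\psi_1$ and $\psi_2$ solve the Dirichlet and Neumann problems for a three-dimensional damped cubic Schrödinger equation with a special gradient term, and the control $v(t)$ is a complex potential. The domain and the coefficients are smooth and fixed, and $\omega$ is arbitrary. For all sufficiently small $\alpha$, a small smooth source can be chosen so that the minima of $J_\alpha/\alpha$ on finitely many given disjoint open sets of controls take any given values above the trivial bound. This determines all $\Gamma$-limits of $J_\alpha/\alpha$ in the uniform metric as $\alpha\to0$. In particular, for small $\alpha$ the optimal set can approximate any nonempty closed set of admissible controls, while non-optimal solutions of the necessary condition lie near every admissible control. If some coefficients are rational constants in a ball, it is also NP-hard, given the source and $\alpha$, to approximate the optimal value within any constant factor.

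**Keywords:** Schrödinger equation, Optimal control problem, Lions functional, Nonuniqueness, NP-hardness

## Introduction

Optimal control problems for the potential of a Schrödinger equation were studied in Mahmudov (2010), Salmanov (2020, 2025) and many other works. When both Dirichlet and Neumann data are known, one can look for the potential by minimizing the distance between the solutions of the two boundary value problems. This criterion is called the Lions functional. For a cubic equation with a special gradient term and a complex potential depending on time, Salmanov (2025) computes the first variation of the regularized criterion, derives a necessary condition, and proposes it as a basis for numerical methods. Existence and uniqueness are treated in Salmanov (2020). For penalized problems of this type, uniqueness is known when the centre $\omega$ of the penalty belongs to a dense set that depends on the data (Goebel, 1979). It is natural to ask whether some $\omega$ gives uniqueness for all data, whether the necessary condition is sufficient even approximately, and whether the optimal value can be computed efficiently.

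The closest negative results concern other problems. Pighin (2023) and Christof and Hafemeyer (2022) show that nonlinear tracking problems have at least two solutions for suitable targets. Traps in finite-dimensional quantum control are discussed by Chakrabarti and Rabitz (2007) and de Fouquieres and Schirmer (2013). Bondar and Pechen (2020) and Bittel and Kliesch (2021) prove hardness results for quantum systems that vary with the input. In the present paper the equation, the admissible set and $\omega$ are fixed. For smooth coefficients and small regularization parameter, we prescribe the approximate positions and the exact values of any finite number of minima by choosing only the source (Theorems 2–4). Under an additional rationality assumption we prove NP-hardness (Theorem 5).

Several ideas in the proofs come from elsewhere. Lemma 2 is an instance of the algebraic solvability of underdetermined systems (Gromov, 1986; Coron & Lissy, 2014), and the test functions are those of geometric optics. The use of wave interactions to obtain information that the linear equation does not carry is familiar from Kurylev et al. (2018). The interaction used here is modelled on phase conjugation (Hellwarth, 1977). Encoding discrete choices by complex numbers of modulus one is a known device (see Zhang & Huang, 2006).

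## Method

Let $D\subset\mathbb R^3$ be a bounded domain with $C^\infty$ boundary and outer normal $\nu$. Put $\Omega=D\times(0,T)$, $S=\partial D\times(0,T)$ and $H=W_2^1(0,T)\times W_2^1(0,T)$, and fix any $\omega\in H$. We minimize

$$J_\alpha(v)=\|\psi_1-\psi_2\|^2_{L_2(\Omega)}+\alpha E(v),\qquad E(v)=\|v-\omega\|_H^2, \tag{1}$$

on the set

$$V=\{v=(v_0,v_1)\in H:\ |v_m|\le b_m,\ |v_m'|\le d_m \text{ a.e.},\ m=0,1\},$$

subject to

$$i\partial_t\psi_p+a_0\Delta\psi_p+ia_1(x,t)\cdot\nabla\psi_p-a(x)\psi_p+(v_0+iv_1)\psi_p+a_2|\psi_p|^2\psi_p=f, \tag{2}$$

$$\psi_p(\cdot,0)=0,\quad p=1,2,\qquad \psi_1|_S=0,\qquad \partial_\nu\psi_2|_S=0. \tag{3}$$

The numbers $T,a_0,b_m,d_m$ are positive, the function $a\in C^\infty(\overline D)$ is positive, the field $a_1\in C^\infty(\overline\Omega;\mathbb R^3)$ vanishes on $S$, and

$$\operatorname{Re}a_2<0,\qquad \operatorname{Im}a_2\ge2|\operatorname{Re}a_2|. \tag{4}$$

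This is the problem of Salmanov (2025) with smooth coefficients, zero initial data and equal sources.

We identify $v$ with $v_0+iv_1$. **Unless stated otherwise, topological notions in $V$ refer to the uniform metric.** In this metric $V$ is compact, and $E$ is bounded and lower semicontinuous.

Fix a ball $B$ with $\overline B\subset D$. Let $X$ be the space of functions in $C^\infty(\overline\Omega)$ that are supported in $B\times[0,T]$ and vanish to infinite order at $t=0$. Its elements satisfy all the conditions (3).

**Definition 1.** A solution of (2)–(3) is a pair $\psi_1,\psi_2\in C([0,T];W_2^2(D))\cap C^1([0,T];L_2(D))$ satisfying these relations almost everywhere.

We use the following known result (Iskenderov et al., 2018; Salmanov, 2025, Theorem 1).

**Theorem 1.** *If $f,\partial_tf\in L_2(\Omega)$ and $v\in V$, then (2)–(3) has a unique solution, and*

$$\max_t\big(\|\psi_p\|_{W_2^2(D)}+\|\partial_t\psi_p\|_{L_2(D)}\big)\le C\big(\|f\|_{L_2(\Omega)}+\|\partial_tf\|_{L_2(\Omega)}\big). \tag{5}$$

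Introduce the notation

$$L=\partial_t-ia_0\Delta+a_1\cdot\nabla+ia,\qquad \mathcal N(\psi)=|\psi|^2\psi,\qquad \kappa=ia_2\ne0,\qquad F=-if.$$

Then (2) reads $(L-iv)\psi_p=F+\kappa\mathcal N(\psi_p)$. Since $v$ does not depend on $x$,

$$L(g_v\psi)=g_v(L-iv)\psi,\qquad g_v(t)=\exp\Big(-i\int_0^tv\Big). \tag{6}$$

Let $R_v^1F$ and $R_v^2F$ be the solutions of the two linear problems, with $\kappa=0$. By (6) and the classical linear theory (Kato, 1953), they satisfy (5) uniformly in $v\in V$. For the nonlinear problem we need (5) only for small sources. In that case it follows from the linear estimate by contraction, again uniformly in $v$, because $W_2^2(D)\subset L_\infty(D)$.

Condition (4) gives $|a_2|\le2\operatorname{Im}a_2$, so $\operatorname{Re}[\kappa(2|u|^2|h|^2+u^2\bar h^2)]\le0$ for all $u,h\in\mathbb C$. Thus $-\kappa\mathcal N$ is monotone. For two sources and the same control, the energy identity and Gronwall's lemma therefore give

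$$\|\psi_p(t)-\tilde\psi_p(t)\|_{L_2(D)}\le C\int_0^t\|F-\tilde F\|_{L_2(D)}\,dt'. \tag{7}$$

The same estimate holds for the linear problems. A change of control can be treated as a change of source, so $J_0$ is continuous on $V$.

**Lemma 1.** *Any $N$ elements of $V$ can be approximated in $H$ by smooth controls $w_1,\dots,w_N\in V$ such that the Wronskian of the functions $g_j=g_{w_j}$ has no zero on $[0,T]$.*

**Proof.** Extend the controls by constants, mollify them, and multiply them by a number slightly less than one. This gives smooth $w_j$ satisfying the constraints strictly. Now replace $w_j$ by $w_j+jc$, with $c\in\mathbb C$.

The determinant $\mathcal W(t,c)=\det(g_j^{(n)}/g_j)$, where $0\le n<N$, is a polynomial in $c$ with coefficients smooth in $t$. Its leading coefficient is the nonzero Vandermonde determinant $\det((-ij)^n)$. Hence each zero of $\mathcal W$ belongs to one of the sets $\{\partial_c^m\mathcal W=0,\ \partial_c^{m+1}\mathcal W\ne0\}$. By the implicit function theorem, these sets are covered by countably many smooth curves $c=c(t)$. Their images have planar measure zero, so arbitrarily small values of $c$ avoid them. Lemma 1 is proved.

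For such controls, let $P$ be the monic ordinary differential operator of order $N$ with kernel spanned by $g_1,\dots,g_N$. Let $Q_l$ be the operator of order at most $N-1$ with $Q_lg_j=\delta_{lj}g_j$. The coefficients of these operators are smooth. For $Q=\sum c_n(t)\partial_t^n$, write

$$Q^{\mathsf T}\zeta=\sum(-\partial_t)^n(c_n\zeta),\qquad Q^\sharp W=\sum(-L)^n(c_nW).$$

**Lemma 2.** *There are linear operators $\mathcal Z_j:X\to X$ and $\mathcal Y_j:X^N\to X$ such that*

$$(L-iw_j)\mathcal Z_jW=P^\sharp W,\qquad (L-iw_j)\mathcal Y_jh=h_j-\sum_lQ_l^\sharp h_l. \tag{8}$$

*They are polynomials in $L$ of degree at most $N-1$, with smooth coefficients depending only on $t$. The leading term of $\mathcal Z_j$ is $-(-L)^{N-1}$.*

**Proof.** For smooth $g(t)$ put

$$\mathcal B_Q(g,W)=-\sum_n\sum_{m<n}g^{(m)}(-L)^{n-1-m}(c_nW).$$

Since $L(gW)=g'W+gLW$, the sum telescopes under $L$:

$$L\mathcal B_Q(g,W)=gQ^\sharp W-(Qg)W.$$

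By (6), we may take $\mathcal Z_jW=\mathcal B_P(g_j,W)/g_j$ and $\mathcal Y_jh=-\sum_l\mathcal B_{Q_l}(g_j,h_l)/g_j$. Lemma 2 is proved.

To bound the criterion from below, we use the bilinear pairing $\langle u,z\rangle=\int_\Omega uz\,dx\,dt$ and the transposed operator

$$L^{\mathsf T}z=-\partial_tz-ia_0\Delta z-\operatorname{div}(a_1z)+iaz.$$

**Lemma 3.** *Let $z\in C^\infty(\overline\Omega)$ vanish at $t=T$, and suppose that $|\psi_1|,|\psi_2|\le1$. Then*

$$|\langle g_v(F+\kappa\mathcal N(\psi_2)),z\rangle|\le C\|z\|_{C^3}\|\psi_1-\psi_2\|_{L_2(\Omega)}+C\|\psi_2\|_{L_2(\Omega)}\|L^{\mathsf T}z\|_{L_2(\Omega)}. \tag{9}$$

*For $\kappa=0$ the bound on $|\psi_p|$ is not needed.*

**Proof.** Choose $d\in C^\infty(\overline D)$ with $d=0$ and $\nabla d=\nu$ on $\partial D$. Put $z_1=d\,\nabla d\cdot\nabla z$ and $z_2=z-z_1$. Then $z_1|_S=0$ and $\partial_\nu z_2|_S=0$. Since $a_1|_S=0$, Green's formula gives $\langle L(g_v\psi_p),z_p\rangle=\langle g_v\psi_p,L^{\mathsf T}z_p\rangle$. Adding the two identities shows that the pairing in (9) equals

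$$\langle g_v\psi_2,L^{\mathsf T}z\rangle+\langle g_v(\psi_1-\psi_2),L^{\mathsf T}z_1\rangle-\kappa\langle g_v(\mathcal N(\psi_1)-\mathcal N(\psi_2)),z_1\rangle.$$

The Cauchy–Bunyakovsky inequality gives (9). Lemma 3 is proved.

We now construct the test functions. Extend the coefficients smoothly to $\mathbb R^3\times[0,T]$, write $x=(x_1,x')$, and for $k\ge1$ put

$$\vartheta=kx_1-a_0k^2t,\qquad \Theta=\frac1{2a_0}\int_0^{x_1}a_{11}(\xi,x',t)\,d\xi,$$

where $a_{11}$ is the first component of $a_1$. A direct calculation gives

$$L^{\mathsf T}(e^{-i\vartheta}A)=e^{-i\vartheta}\big[-k(2a_0\partial_{x_1}-ia_{11})A+L^{\mathsf T}A\big].$$

Given a smooth $\eta(x',t)$ vanishing near $t=T$, set $A_0=\eta e^{i\Theta}$. Solve successively $(2a_0\partial_{x_1}-ia_{11})A_{n+1}=L^{\mathsf T}A_n$, with $A_{n+1}=0$ at $x_1=0$. For fixed $M$ and $r$,

$$z=e^{-i\vartheta}\sum_{n=0}^Mk^{-n}A_n\quad\text{satisfies}\quad \|z\|_{C^r}\le Ck^{2r},\quad \|L^{\mathsf T}z\|_{C^r}\le Ck^{2r-M}. \tag{10}$$

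Its support in time is contained in that of $\eta$.

## Prescribed Minima of the Functional and Insufficiency of the Necessary Condition

On any set $U\subset V$ we have $\inf_UJ_\alpha\ge\alpha\inf_UE$. The main theorem shows that all larger values occur, independently on different open sets.

**Theorem 2.** *Under the assumptions of the preceding section, let $U_1,\dots,U_N$ be pairwise disjoint nonempty open subsets of $V$, and let $\lambda_j>\inf_{U_j}E$. Let $\Lambda>0$ and an integer $r\ge1$ be given. Then for every sufficiently small $\alpha>0$ there is a source $f\in X$ with $\|f\|_{C^r}\le1/r$ such that*

$$\min_{U_j}J_\alpha=\alpha\lambda_j\quad(j=1,\dots,N),\qquad J_\alpha>\alpha\Lambda\ \text{ on }V\setminus\bigcup_jU_j. \tag{11}$$

*In particular, these minima are attained.*

**Proof.** We may assume $\Lambda>\max\lambda_j$. By Lemma 1, choose smooth $w_j\in U_j$ with $E(w_j)<\lambda_j$ and nonvanishing Wronskian. One part of the source will force $g_v$ into the span of the $g_j$ whenever the criterion is small. The cubic term will then exclude all combinations of two or more $g_j$.

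*Step 1. Construction of the source.* Choose real functions $\rho_0,\dots,\rho_N\in C_0^\infty(B)$ of integral one whose supports have pairwise disjoint projections onto the $x'$-plane. Put $t_*=T/2$, $\chi(t)=e^{-1/t}$, and

$$\phi_l=\chi\rho_le^{i(\vartheta-\Theta)}\quad(0\le l\le N),\qquad \Pi=\chi e^{i\Theta}(\rho_1+\dots+\rho_N).$$

First we find $y_j,F_0\in X$, independent of $k$, such that

$$(L-iw_j)y_j=F_0,\qquad y_j(\cdot,t_*)=\delta_{jl}\ \text{ on }\operatorname{supp}\rho_l,\qquad 1\le j,l\le N. \tag{12}$$

Take $\tilde y_j\in X$ with the required values at $t_*$. Choose its time derivatives at $t_*$ successively so that $\tilde h_j=(L-iw_j)\tilde y_j$ vanishes there together with its first $N$ time derivatives. Then $\mathcal Y_j\tilde h$ vanishes at $t_*$. By (8), the functions $y_j=\tilde y_j-\mathcal Y_j\tilde h$ and $F_0=\sum_lQ_l^\sharp\tilde h_l$ satisfy (12).

Next put

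$$W=-(-2ia_0k^2)^{1-N}\Pi e^{-i\vartheta},\qquad q_j=\mathcal Z_jW,\qquad F_1=P^\sharp W.$$

Then $(L-iw_j)q_j=F_1$. The operator $e^{i\vartheta}Le^{-i\vartheta}$ is a polynomial in $k$ with leading term $2ia_0k^2$. Hence $e^{i\vartheta}q_j$ is a polynomial in $1/k$ with coefficients in $X$, and uniformly on $\Omega$

$$q_j=\Pi e^{-i\vartheta}+O(k^{-1}),\qquad Lq_j=2ia_0k^2q_j+O(k). \tag{13}$$

Finally, for a parameter $s\in[0,1]^N$, put

$$h_j=\kappa\mathcal N(y_j+q_j)+\kappa s_j\phi_j,\qquad F_2=P^\sharp\phi_0-\sum_jQ_j^\sharp h_j,\qquad Y_j=\mathcal Z_j\phi_0+\mathcal Y_jh.$$

By (8), $(L-iw_j)Y_j=F_2+h_j$.

Fix $\sigma\ge2$ such that the $C^r$ norms of $F_0+F_1$, $F_2$, $y_j+q_j$ and $Y_j$ are at most $k^\sigma$ for all large $k$ and all $s$. Determine $k$ and $\varepsilon$ from $\alpha$, and define the source $f=iF$, by

$$\varepsilon=k^{-4\sigma},\qquad \alpha=\varepsilon^8,\qquad F=\varepsilon(F_0+F_1)+\varepsilon^3F_2. \tag{14}$$

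Then $\|f\|_{C^r}\to0$ as $\alpha\to0$. By (5), $\psi_p(t)=O(\varepsilon k^\sigma)=o(1)$ in $W_2^2(D)$ and in $L_\infty(D)$, uniformly in $t$, $v$ and $s$.

*Step 2. Upper bound.* Suppose $s_j=0$. The function $\Psi_j=\varepsilon(y_j+q_j)+\varepsilon^3Y_j$ belongs to $X$ and satisfies

$$(L-iw_j)\Psi_j=F+\kappa\mathcal N(\varepsilon(y_j+q_j))=F+\kappa\mathcal N(\Psi_j)+O(\varepsilon^5k^{3\sigma}).$$

By (7), both states for the control $w_j$ differ from $\Psi_j$ by $O(\varepsilon^4k^{-\sigma})$ in $L_2(\Omega)$. Therefore

$$J_\alpha(w_j)/\alpha=E(w_j)+o(1)\quad\text{uniformly on the face }s_j=0. \tag{15}$$

In Steps 3 and 4 we prove a converse.

**Claim.** *Suppose that, along a sequence $k\to\infty$, the parameters $s^k$ tend to $s$, the controls $v^k\in V$ tend to $v$, and $J_\alpha(v^k)=O(\alpha)$. Then there is an index $l$ with $v=w_l$ and $s_l=0$.*

*Step 3. The limit of the state.* Let $\psi_2$ correspond to $v^k$, and let $y=R_v^2F_0$. We show that

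$$\varepsilon^{-1}\psi_2-y-\Pi e^{-i\vartheta}\to0\quad\text{in }L_3(\Omega). \tag{16}$$

We use the interpolation inequality $\|u\|_{L_3(D)}\le C\|u\|_{L_2(D)}^{3/4}\|u\|_{W_2^2(D)}^{1/4}$. All estimates are uniform in $t$, and $R$ stands for $R^2_{v^k}$.

The difference $\varepsilon^{-1}\psi_2-R(F_0+F_1)$ is $O(\varepsilon^2k^{3\sigma})=O(k^{-5\sigma})$ in $L_2$ by (7), and $O(k^\sigma)$ in $W_2^2$ by (5). So it tends to zero in $L_3$. The difference $RF_0-y$ tends to zero in $L_2$ and is bounded in $W_2^2$, so it also tends to zero in $L_3$.

It remains to consider

$$RF_1-q_1=R\big[i(v^k-w_1)q_1\big].$$

By (5), this function is $O(k^2)$ in $W_2^2$. Put $u=(v^k-w_1)q_1/(2a_0k^2)=O(k^{-2})$. By (13) and the bound on the derivative of $v^k$,

$$(L-iv^k)u=i(v^k-w_1)q_1+O(k^{-1}).$$

Hence (7) gives $RF_1-q_1=O(k^{-1})$ in $L_2$, and thus $O(k^{-1/4})$ in $L_3$. Together with (13), this proves (16).

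*Step 4. Proof of the claim.* Fix $l\in\{0,\dots,N\}$ and $\zeta\in C_0^\infty(0,T)$. Let $\eta_l(x')$ be smooth, equal to one on the projection of $\operatorname{supp}\rho_l$, and equal to zero on the other projections. Take $z$ from (10) with $\eta=\eta_l\zeta$ and a sufficiently large fixed $M$.

Since $\|\psi_1-\psi_2\|_{L_2(\Omega)}=O(\varepsilon^4)$ and $k^6\varepsilon\to0$, Lemma 3 gives

$$\varepsilon^{-2}\langle g_{v^k}(F_0+F_1),z\rangle+\kappa\langle g_{v^k}\mathcal N(\psi_2/\varepsilon),z\rangle+\langle g_{v^k}F_2,z\rangle\to0. \tag{17}$$

We find the limit of each term, writing $g=g_v$.

In the first term, $F_0z$ and $F_1z$ have the phases $-\vartheta$ and $-2\vartheta$. Their amplitudes are smooth and compactly supported in $x$, and $g_{v^k}$ does not depend on $x$. Integration by parts in $x_1$ shows that this term decays faster than any power of $k$.

In the second term we use (16). The function $\mathcal N(y+\Pi e^{-i\vartheta})$ is a combination of $e^{i\vartheta}$, $1$, $e^{-i\vartheta}$ and $e^{-2i\vartheta}$ with fixed integrable coefficients. The coefficient of $e^{i\vartheta}$ is $y^2\overline\Pi$. By the Riemann–Lebesgue lemma, the second term tends to zero if $l=0$. If $l\ge1$, it tends to

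$$\kappa\int_0^T\chi\zeta\,g\int_D\rho_ly^2\,dx\,dt.$$

For the third term, note that every $G\in X$ satisfies

$$\int_D(LG)z\,dx=\frac d{dt}\int_DGz\,dx+\int_DG\,L^{\mathsf T}z\,dx.$$

Iterating this identity for an operator $Q$ of order at most $N$, we obtain

$$\int_D(Q^\sharp G)z\,dx=Q^{\mathsf T}\Big(\int_DGz\,dx\Big)+O\big(\|G\|_{C^{2N}}\|L^{\mathsf T}z\|_{C^N}\big).$$

For $G=\phi_0$ or $G=h_j$, the error tends to zero if $M$ is large. The oscillating terms in $\int_DGz\,dx$ are again removed by integration by parts in $x_1$. Consequently, with all time derivatives,

$$\int_D\phi_0z\,dx\to\delta_{l0}\chi\zeta,\qquad \int_Dh_jz\,dx\to\begin{cases}0,&l=0,\\[2pt] \kappa\chi\zeta\Big(\int_D\rho_ly_j^2\,dx+s_j\delta_{jl}\Big),&l\ge1.\end{cases}$$

For $l=0$, relation (17) thus becomes $\int_0^Tg\,P^{\mathsf T}(\chi\zeta)\,dt=0$. Hence $Pg=0$ in the sense of distributions, and $g=\sum c_jg_j$ with constants $c_j$. Put $p_j=c_jg_j/g$, so that $\sum p_j=1$. By (6) and (12), both $gy$ and $\sum c_jg_jy_j$ solve $Lu=gF_0$ with zero initial and Neumann data. Therefore $y=\sum p_jy_j$.

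For $l\ge1$ we use $Q_jg=p_jg$ and $\kappa\ne0$. Since $\zeta$ is arbitrary, (17) gives

$$\int_D\rho_l\Big[\Big(\sum_jp_jy_j\Big)^2-\sum_jp_jy_j^2\Big]dx=s_lp_l,\qquad 0<t<T. \tag{18}$$

By (12), at $t=t_*$ this reads $p_l^2=(1+s_l)p_l$. Each $p_l(t_*)$ is therefore either $0$ or $1+s_l\ge1$. Their sum is one, so exactly one of them is nonzero, and $s_l=0$ for that index. Then $g=c_lg_l$ and $v=ig'/g=w_l$. The claim is proved.

*Step 5. Choice of the parameter.* Let $K_j\subset U_j$ be a closed ball of $V$ centred at $w_j$, and put $m_j(s)=\min_{K_j}J_\alpha/\alpha$. The minimum exists by lower semicontinuity, and $m_j$ is continuous by (7).

By the claim and compactness of $V\times[0,1]^N$, for all sufficiently small $\alpha$ we have $J_\alpha>\alpha\Lambda$ outside $\bigcup K_j$ for every $s$. For the same reason, $m_j>\Lambda>\lambda_j$ on the face $s_j=1$. By (15), $m_j<\lambda_j$ on the face $s_j=0$.

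The Poincaré–Miranda theorem states that a continuous map from $[0,1]^N$ to $\mathbb R^N$ has a zero if its $j$-th component has opposite signs on the $j$-th pair of faces for each $j$. It gives $s$ with $m_j(s)=\lambda_j$ for all $j$, and (11) follows. Theorem 2 is proved.

Recall that functionals $I_\alpha$ $\Gamma$-converge to $I$ if $\liminf I_\alpha(v_\alpha)\ge I(v)$ whenever $v_\alpha\to v$, and if every $v$ admits $v_\alpha\to v$ with $I_\alpha(v_\alpha)\to I(v)$.

**Theorem 3.** *Under the same assumptions, the following properties of $I:V\to[0,\infty]$ are equivalent:*

1. *There are sources $f_\alpha\in X$, tending to zero in $C^\infty(\overline\Omega)$, for which $J_\alpha/\alpha$ $\Gamma$-converges to $I$ as $\alpha\to0$.*
2. *The function $I$ is lower semicontinuous and $I\ge E$.*

**Proof.** Every $\Gamma$-limit is lower semicontinuous. Since $J_\alpha/\alpha\ge E$ and $E$ is lower semicontinuous, the first property implies the second.

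Conversely, let $I\not\equiv\infty$, and let $(u_j,\mu_j)$ be a dense sequence in its epigraph. For each $n$, choose disjoint open sets $U_1,\dots,U_n$ such that $U_j$ lies within distance $1/n$ of $u_j$ and $\inf_{U_j}E<\mu_j+1/n$. This is possible because coinciding points can be separated by small moves along segments in $V$, on which $E$ is continuous.

Apply Theorem 2 with $\lambda_j=\mu_j+1/n$ and $\Lambda=r=n$. It holds for $\alpha\le\alpha_n$, where we may take $\alpha_n$ strictly decreasing to zero. Use the resulting sources for $\alpha_{n+1}<\alpha\le\alpha_n$.

Suppose that $v_\alpha\to v$ and that $J_\alpha(v_\alpha)/\alpha$ is bounded along a sequence. Then $v_\alpha$ eventually belongs to one of the sets $U_j$, and $J_\alpha(v_\alpha)/\alpha\ge\mu_j\ge I(u_j)$. These points $u_j$ tend to $v$, so lower semicontinuity gives the lower bound.

The minimizers on $U_j$ show that the upper $\Gamma$-limit at $u_j$ is at most $\mu_j$. The epigraph of the upper $\Gamma$-limit is closed, so it contains the epigraph of $I$. This gives the upper bound.

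For $I\equiv\infty$, use the single set $U_1=V$ with $\lambda_1=n+\sup_VE$. Theorem 3 is proved.

The necessary condition of Salmanov (2025, Theorem 4) is the variational inequality

$$\frac d{d\theta}J_\alpha\big(v^*+\theta(v-v^*)\big)\Big|_{\theta=0+}\ge0\qquad\text{for all }v\in V, \tag{19}$$

with the derivative expressed through the conjugate problem. Every local minimizer satisfies it.

**Theorem 4.** *Under the same assumptions, let $K\subset V$ be nonempty and closed, let $0<\delta<1$, and let $n\in\mathbb N$. For every sufficiently small $\alpha>0$ there is $f\in X$ such that:*

1. *There are at least $n$ optimal controls, and the Hausdorff distance from the optimal set to $K$ is at most $\delta$.*
2. *Every element of $V$ lies within distance $\delta$ of a local minimizer $v^*$ that satisfies (19) and has $J_\alpha(v^*)=\delta^{-1}\min_VJ_\alpha>0$.*

**Proof.** Take a finite $\delta/2$-net in $K$, repeating points if necessary to obtain at least $n$ entries. Take also a finite $\delta/2$-net in $V$. Since $V$ has no isolated points, we can assign to all these entries pairwise disjoint nonempty open sets, each within distance $\delta/2$ of its entry.

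Put $\lambda=1+\sup_VE$. Apply Theorem 2 with the value $\lambda$ for the first group of sets, the value $\lambda/\delta$ for the second group, and $\Lambda=\lambda/\delta$. Every set of the first group contains an optimal control, and there are no optimal controls elsewhere. Every set of the second group contains a required local minimizer. Theorem 4 is proved.

The approximation in Theorem 4 cannot be replaced by equality for all $K$. Indeed, $J_0$ is continuous on $V$, whereas sawtooth controls show that $E$ is not. Thus $V$ itself is never the optimal set when $\alpha>0$.

The comparison of two states is also essential. If the first term of (1) were $\|\psi_1\|^2_{L_2(\Omega)}$, then (7) would give $J_0(v)\le CJ_0(\tilde v)$ for all $v,\tilde v\in V$, with $C$ independent of $f$. Theorem 2 would then be false.

## A Lower Bound for Computing the Optimal Value

Suppose additionally that $a_0$ and $b_1$ are rational, and that $a$ and the components of $a_1$ are rational constants on $B\times[0,T]$. All data except $f$ and $\alpha$ are fixed. An input consists of the integer $1/\alpha$, written in unary, and a table of complex rational values on a uniform grid in $(x,t)$. The source $f$ is the multilinear interpolant of this table.

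**Theorem 5.** *Under these assumptions there are $C_0,\gamma>0$ such that it is NP-hard to distinguish the cases*

$$\min_VJ_\alpha\le C_0\alpha\qquad\text{and}\qquad\min_VJ_\alpha\ge\alpha^{1-\gamma},$$

*even when $\alpha$ is below any fixed positive bound. In particular, approximating the optimal value within any constant factor is NP-hard.*

**Proof.** We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer, 1978). One is given $n$ Boolean variables and $n'$ triples of variables, and must decide whether some assignment makes exactly one variable in each triple true. Put $K=K_0+2n+n'+2$, where $K_0$ is a large fixed integer. Constants below do not depend on the formula, on $K$, or on $v$.

*Step 1. Encoding the formula.* Put $t_j=jK^{-6}$ for $0\le j\le2n+1$, and set

$$\beta=K^{-13},\qquad \xi_j=e^{-b_1t_j}g_v(t_j).$$

Then $\xi_0=1$, and $|\xi_j|$ is nonincreasing in $j$ because $v_1\le b_1$. Denote by $\ell_m(v)$, $1\le m\le n+n'+1$, the linear forms

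$$\xi_{2n+1}-\xi_0,\qquad \xi_{2j-1}+\xi_{2j}-2\xi_0\cos\beta,\qquad \xi_{2j_1}+\xi_{2j_2}+\xi_{2j_3}-(e^{i\beta}+2e^{-i\beta})\xi_0. \tag{20}$$

Here $j$ runs through the variables and $(j_1,j_2,j_3)$ through the triples.

Suppose the formula is satisfiable. Choose a smooth real function $\theta$ with $\theta(t_0)=\theta(t_{2n+1})=0$ and $\theta(t_{2j})=-\theta(t_{2j-1})=\pm\beta$, taking the plus sign for true variables. We can arrange $|\theta'|+|\theta''|\le C\beta K^{12}=C/K$. Then $v=(-\theta',b_1)$ is admissible, $\xi_j=e^{i\theta(t_j)}$, and all the forms vanish.

Conversely, suppose that $|\ell_m(v)|\le K^{-27}$ for all $m$. The first form gives $|\xi_j|=1+O(K^{-27})$ for all $j$. The second family then gives $|2\cos\beta-\xi_{2j}|^2=1+O(K^{-27})$. Hence

$$\operatorname{Re}\xi_{2j}=\cos\beta+O(K^{-27}),\qquad \operatorname{Im}\xi_{2j}=\pm\sin\beta+O(K^{-14}).$$

The imaginary parts of the third family show that each triple contains exactly one plus sign. Thus, for an unsatisfiable formula,

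$$\max_m|\ell_m(v)|>K^{-27}\quad\text{for every }v\in V. \tag{21}$$

*Step 2. The linear problem.* In (20), replace each value of $e^{-b_1t}g_v(t)$ by its average against a rescaled standard bump supported in $(t_j,t_j+K^{-42})$. This gives $c_m\in C_0^\infty(0,\tau)$, where $\tau=K^{-5}$, such that

$$\int|c_m|\,dt\le6,\qquad \int g_vc_m\,dt=\ell_m(v)+O(K^{-42}).$$

Fix a standard bump $\rho\ge0$ in $B$, with rational centre and radius. Take its support so small that $\int\rho e^{i\Theta(x,0)}dx\ne0$. The spatial operator $\mathcal A=\partial_t-L$ has constant coefficients in $B$. Put

$$u_m=\sum_{j=0}^{41}\frac{t^j}{j!}\mathcal A^j\big(\rho e^{imKx_1}\big),\qquad F_*=\sum_mc_mu_m,\qquad e(v)=\|R_v^1F_*-R_v^2F_*\|_{L_2(\Omega)}.$$

Since $mK\le K^2$, on $[0,\tau]$ we have $u_m=O(1)$ and $Lu_m=O(\tau^{41}K^{168})=O(K^{-37})$.

The function $u=\sum_m\big(\int_0^tg_vc_m\big)u_m$ satisfies both boundary conditions, and $Lu=g_vF_*+O(K^{-36})$ on $[0,\tau]$. By (6) and (7), both linear states equal $u/g_v+O(K^{-41})$ in $L_2(D)$ on this interval. If all $\ell_m(v)$ vanish, then $u(\tau)=O(K^{-41})$. The source is zero after time $\tau$, so both states remain of this size. Hence

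$$e(v)\le CK^{-41}\quad\text{if all }\ell_m(v)=0. \tag{22}$$

For the lower bound, fix an index $l$. Take $z$ from (10) with $k=lK$, $M=37$, and a fixed $\eta(t)$ equal to one near zero. The integrals $I_m(t)=\int_Du_mz\,dx$ satisfy

$$I_m'=\int_D(Lu_m)z\,dx-\int_Du_mL^{\mathsf T}z\,dx=O(K^{-37})\quad\text{on }[0,\tau].$$

Integration by parts gives $I_m(0)=O(K^{-42})$ for $m\ne l$, while $|I_l(0)|$ is bounded above and away from zero. Consequently,

$$\langle g_vF_*,z\rangle=I_l(0)\ell_l(v)+O(K^{-41}).$$

We have $\|z\|_{C^3}\le CK^{12}$, and $\|R_v^2F_*\|_{L_2(\Omega)}\le CK$ by (7). Lemma 3 gives $|\ell_l(v)|\le C(K^{12}e(v)+K^{-36})$. By (21), for an unsatisfiable formula,

$$e(v)\ge C^{-1}K^{-39}\quad\text{for every }v\in V. \tag{23}$$

*Step 3. The nonlinear problem.* There is a fixed integer $c$ with $\|F_*\|_{C^1}\le K^c$. Fix an integer $\sigma$ with $2\sigma\ge3c+42$, and put

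$$\varepsilon=K^{-\sigma},\qquad f=i\varepsilon F_*,\qquad \alpha=\varepsilon^2K^{-82}.$$

By (5) and (7), $\psi_p-\varepsilon R_v^pF_*=O(\varepsilon^3K^{3c})$ in $L_2(\Omega)$. Therefore

$$J_0(v)^{1/2}=\varepsilon e(v)+O(\varepsilon K^{-41})\quad\text{uniformly in }v\in V. \tag{24}$$

The source is explicit and has bounded first derivatives. A table of polynomial size, whose interpolant differs from $f$ by at most $\varepsilon K^{-41}$, can thus be computed in time polynomial in $K$. By (7), replacing $f$ by this interpolant preserves (24).

For a satisfiable formula, (22), (24) and the boundedness of $E$ give $\min J_\alpha\le C_0\alpha$. For an unsatisfiable formula, (23) and (24) give

$$\min J_\alpha\ge\varepsilon^2K^{-80}=\alpha^{1-\gamma},\qquad \gamma=\frac1{\sigma+41}.$$

Increasing $K_0$ makes $\alpha$ smaller than any fixed bound. Theorem 5 is proved.

## Conclusion

For a smooth domain and smooth coefficients, lower semicontinuity and the bound $I\ge\|\cdot-\omega\|_H^2$ are the only restrictions on a $\Gamma$-limit $I$ of $J_\alpha/\alpha$ in the uniform metric as $\alpha\to0$. For small $\alpha$, a fixed choice of $\omega$ does not guarantee uniqueness for all sources. The variational inequality gives no approximation factor that is uniform in the source and in $\alpha$. Under the assumptions of Theorem 5, no polynomial-time algorithm approximates the optimal value within a constant factor unless $\mathrm P=\mathrm{NP}$.

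## Recommendations

A control computed from the variational inequality needs a separate argument before it is accepted as optimal. In our construction the threshold for $\alpha$ depends on the prescribed configuration, and many derivatives of the coefficients are used. We leave open the exact description of the optimal sets for a fixed $\alpha$, and the extension of Theorem 2 to measurable $a$ and Lipschitz $a_1$.
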